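# A short proof of the comparison theorem for preconditioned SOR and AOR methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Iqbal, Arif and Ayaz on the SOR and AOR methods with preconditioner $P=I+R+S$. Here $A$ is an $L$-matrix with unit diagonal and $0<a_{1i}a_{i1}<1$ for $i\ge2$, and the parameters satisfy $0\le r\le1$, $0<\omega\le1$. The comparison reduces to an inequality between scalar weights. When the original spectral radius exceeds one, we assume that $PA$ has positive diagonal. The original proof uses this condition tacitly, and an example shows that the statement is false without it.

**Keywords:** AOR method, SOR method, $L$-matrix, Preconditioner, Comparison theorem.

## 1. Introduction

Large linear systems

$$Ax=b,\qquad A=(a_{ij})\in\mathbb R^{n\times n},\quad n\ge2, \tag{1.1}$$

are often solved by iteration. Two classical choices are the SOR method of Frankel [1] and Young [10] and the AOR method of Hadjidimos [3]. Either can be applied to a preconditioned system $PAx=Pb$ in place of (1.1). Milaszewicz [5] built $P$ from a column of $A$, and Gunawardena et al. [2] built it from the superdiagonal. Iqbal, Arif and Ayaz [4] used a combination of the two, which they attribute to Niki et al. [6]. Their theorem says that this preconditioner moves the spectral radius of the iteration matrix strictly away from 1, unless it equals 1.

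The proof in [4] is a long expansion followed by an appeal to irreducibility of the preconditioned iteration matrix, which can fail (Example 4.1). The simplest complete treatment we know is that of Song [7, Theorem 3.3], which builds on Wang and Song [9] and covers many more preconditioners. Its tools are:

- a positivity lemma for the Perron vector of the AOR matrix (Lemma 2.8 there);
- a formula for the difference of two splittings, obtained by separating matrix products into diagonal and triangular parts, and an analysis of the resulting entries (Lemmas 3.2 and 3.3);
- two comparison lemmas using left eigenvectors, one of them for the Gauss–Seidel case (Lemmas 2.11 and 2.12).

In this paper we replace these tools by one observation: if we go from $i$ to $j\ne i$ in two steps, then one of the steps has the direction of the whole move. We combine it with two known ideas. Rescaling the triangular parts of $A$ until the spectral radius is 1 comes from the proof of the Stein–Rosenberg theorem in Varga [8], and the same rescaling appears in [7, Lemma 2.8]. Testing the new iteration on an eigenvector of the old one is standard [2, 4, 7].

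Let $A$ be an $L$-matrix with unit diagonal. Thus

$$A=I-B,\qquad B=L+U,$$

where $L\ge0$ is strictly lower triangular and $U\ge0$ is strictly upper triangular. Inequalities between vectors or matrices, including strict ones, are meant in every entry. We assume

$$0<a_{1i}a_{i1}<1,\qquad i=2,\dots,n. \tag{1.2}$$

The preconditioner is $P=I+C$ with $C=R+S$, where $R_{i1}=-a_{i1}$ for $i>1$, $S_{i,i+1}=-a_{i,i+1}$ for $i<n$, and all other entries of $R$ and $S$ are zero. Then

$$B\text{ is irreducible},\qquad 0\le C\le B,\qquad (CB)_{ii}>0\ \text{ for all } i. \tag{1.3}$$

Indeed, (1.2) joins the index 1 to every other index in both directions. Also $(CB)_{11}=a_{12}a_{21}$, and $(CB)_{ii}\ge a_{i1}a_{1i}$ for $i>1$. We write

$$PA=I-(B-C)-CB=\tilde D-\tilde L-\tilde U, \tag{1.4}$$

with $\tilde D$ diagonal, $\tilde L$ strictly lower triangular and $\tilde U$ strictly upper triangular. By (1.3), $\tilde L\ge0$ and $\tilde U\ge0$.

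The statements in [4] need two corrections. First, Theorem 3.1 there also lists $i=1$ in (1.2), which is a misprint since $a_{11}=1$. Second, the proofs there take for granted that $(\tilde D-\omega\tilde L)^{-1}\ge0$. This is equivalent to $PA$ having positive diagonal. We prove that property when the original spectral radius is at most 1. In the remaining case we assume it, as Song does, because otherwise the conclusion can fail (Example 4.2).

Only two textbook facts about nonnegative matrices are used.

**Theorem 1.1** (Perron–Frobenius, see [8]). If $X\ge0$ is irreducible, then $Xv=\rho(X)v$ for some $v>0$.

**Theorem 1.2** (see [8] or [7, Lemma 2.2]). Let $X\ge0$.

(i) If $v\ge0$, $v\ne0$ and $Xv\ge\lambda v$, then $\rho(X)\ge\lambda$.

(ii) If $v>0$ and $Xv\le\lambda v$, then $\rho(X)\le\lambda$.

If the inequality between $Xv$ and $\lambda v$ is strict, then so is the conclusion, since $\lambda$ can be moved slightly.

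## 2. Preconditioned SOR Method

The SOR matrices of $A$ and $PA$ are

$$T_\omega=(I-\omega L)^{-1}[(1-\omega)I+\omega U],\qquad 
\tilde T_\omega=(\tilde D-\omega\tilde L)^{-1}[(1-\omega)\tilde D+\omega\tilde U]. \tag{2.1}$$

The following lemma carries the comparison for both methods. For SOR, its parameter $r$ equals $\omega$.

**Lemma 2.1.** Let $A$ be an $L$-matrix with unit diagonal satisfying (1.2), and let $0\le r\le1$. There are a number $q>0$ and a vector $v>0$ such that, with $p=r+(1-r)q$:

(a) $(I-pL-qU)v=0$;

(b) every entry of $(\tilde D-p\tilde L-q\tilde U)v$ has the sign of $q-1$ (positive, zero or negative);

(c) if $q\ge1$, then $PA$ has positive diagonal.

**Proof.** (a) The function $f(q)=\rho(pL+qU)$ is continuous on $[0,\infty)$, and $f(0)=\rho(rL)=0$. Theorem 1.2(i), applied to $(pL+qU)^2$ and the first unit vector, gives $f(q)^2\ge pq\,(B^2)_{11}$. This tends to infinity with $q$. Hence $f(q)=1$ for some $q>0$. Then $p>0$, so $pL+qU$ has the same zero pattern as $B$, and Theorem 1.1 gives $v$.

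(b) Define the weights

$$w_{ij}=\begin{cases}p,&j<i,\\ 1,&j=i,\\ q,&j>i,\end{cases}$$

and put $\widehat X=(w_{ij}X_{ij})$ for any matrix $X$. All the weights lie in the closed interval between 1 and $q$. Part (a) says that $\widehat Bv=v$, so (1.4) gives

$$(\tilde D-p\tilde L-q\tilde U)v=(I-\widehat B+\widehat C-\widehat{CB})v=(\widehat C\,\widehat B-\widehat{CB})v .$$

The $i$th entry of this vector is

$$\sum_{k\ne i}\sum_j C_{ik}B_{kj}\,(w_{ik}w_{kj}-w_{ij})\,v_j. \tag{2.2}$$

If $j\ne i$, one of the steps $i\to k$, $k\to j$ has the same direction as $i\to j$. So one of $w_{ik},w_{kj}$ equals $w_{ij}$, and the other lies between 1 and $q$. The bracket in (2.2) is therefore zero or has the sign of $q-1$.

If $j=i$, the bracket is $pq-1$, which has the sign of $q-1$. These terms have total coefficient $(CB)_{ii}v_i>0$, and (b) follows.

(c) By (1.2), $\tilde D_{11}=1-a_{12}a_{21}>0$ and $\tilde D_{nn}=1-a_{n1}a_{1n}>0$. For $1<i<n$, part (b) and (1.4) give

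$$\tilde D_{ii}v_i\ge q\,\tilde U_{in}v_n\ge q\,a_{i1}a_{1n}v_n>0.\qquad\blacksquare$$

**Theorem 2.1.** Let $A$ be an $L$-matrix with unit diagonal satisfying (1.2), and let $0<\omega\le1$. If $\rho(T_\omega)>1$, assume that $PA$ has positive diagonal. Then $\tilde T_\omega$ is defined, and exactly one of the following holds:

(i) $\rho(\tilde T_\omega)<\rho(T_\omega)<1$;

(ii) $\rho(\tilde T_\omega)=\rho(T_\omega)=1$;

(iii) $\rho(\tilde T_\omega)>\rho(T_\omega)>1$.

This is the case $r=\omega$ of Theorem 3.1, which we now deduce from the lemma.

## 3. Preconditioned AOR Method

The AOR matrices of $A$ and $PA$ are

$$T_{r,\omega}=(I-rL)^{-1}[(1-\omega)I+(\omega-r)L+\omega U], \tag{3.1}$$

$$\tilde T_{r,\omega}=(\tilde D-r\tilde L)^{-1}[(1-\omega)\tilde D+(\omega-r)\tilde L+\omega\tilde U]. \tag{3.2}$$

The next result is the main theorem of [4], corrected as explained in Section 1. The restrictions $r\le\omega$ and $r\ne1$ made there are not needed.

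**Theorem 3.1.** Let $A$ be an $L$-matrix with unit diagonal satisfying (1.2), and let $0\le r\le1$ and $0<\omega\le1$. If $\rho(T_{r,\omega})>1$, assume that $PA$ has positive diagonal. Then $\tilde T_{r,\omega}$ is defined, and exactly one of the following holds:

(i) $\rho(\tilde T_{r,\omega})<\rho(T_{r,\omega})<1$;

(ii) $\rho(\tilde T_{r,\omega})=\rho(T_{r,\omega})=1$;

(iii) $\rho(\tilde T_{r,\omega})>\rho(T_{r,\omega})>1$.

**Proof.** Take $p,q,v$ from Lemma 2.1 and put $\lambda=1-\omega+\omega/q$. Then $1-\lambda$ has the sign of $q-1$. Since $(I-rL)^{-1}=\sum_{m=0}^{n-1}(rL)^m\ge0$, we can rewrite (3.1) as

$$T_{r,\omega}=(1-\omega)I+\omega(I-rL)^{-1}[(1-r)L+U]\ge0. \tag{3.3}$$

Therefore, by Lemma 2.1(a),

$$\lambda v-T_{r,\omega}v=\frac\omega q\,(I-rL)^{-1}(I-pL-qU)v=0,$$

and $\rho(T_{r,\omega})=\lambda$ by Theorem 1.2.

The diagonal of $PA$ is positive, by Lemma 2.1(c) if $\lambda\le1$ and by assumption if $\lambda>1$. Hence

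$$(\tilde D-r\tilde L)^{-1}=\sum_{m=0}^{n-1}(r\tilde D^{-1}\tilde L)^m\tilde D^{-1}\ge\tilde D^{-1}. \tag{3.4}$$

The same rewriting, applied to (3.2), gives $\tilde T_{r,\omega}\ge0$ and

$$\lambda v-\tilde T_{r,\omega}v=\frac\omega q\,(\tilde D-r\tilde L)^{-1}(\tilde D-p\tilde L-q\tilde U)v .$$

By Lemma 2.1(b) and (3.4), every entry of this vector has the sign of $1-\lambda$. Theorem 1.2 now gives (i), (ii) or (iii) according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. $\blacksquare$

**Remark 3.1.** Apart from Lemma 2.1(c), the argument uses only (1.3). So it proves the same three alternatives for any $L$-matrix $A$ with unit diagonal and any $P=I+C$ such that (1.3) holds and $PA$ has positive diagonal.

## 4. Numerical results

The examples below illustrate the three cases and the role of the diagonal condition. They are not used in the proof, and all values are exact.

**Example 4.1.** For $t\ge0$, take

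$$A=\begin{bmatrix}1&-\frac12&-\frac12\\ -\frac12&1&-t\\ -\frac12&-t&1\end{bmatrix},\qquad 
PA=\frac14\begin{bmatrix}3&0&-2-2t\\ -2t&3-4t^2&-1\\ 0&-1-4t&3\end{bmatrix}.$$

Condition (1.2) holds for every $t$. For $r=\omega=1$, direct calculation shows that $\rho(T_1)$ is the positive root of $4\lambda^2-(4t^2+t+2)\lambda-t=0$, and that

$$\rho(\tilde T_1)=\frac{(4t+1)(4t^2+4t+3)}{9\,|3-4t^2|}\qquad(4t^2\ne3).$$

**Table 4.1.**

| $t$ | $\tilde D_{22}$ | $\rho(T_1)$ | $\rho(\tilde T_1)$ | Case |
|---|---|---|---|---|
| $0$ | $3/4$ | $1/2$ | $1/9$ | (i) |
| $1/2$ | $1/2$ | $1$ | $1$ | (ii) |
| $3/4$ | $3/16$ | $(5+\sqrt{37})/8$ | $44/9$ | (iii) |
| $2$ | $-13/4$ | $(5+\sqrt{27})/2$ | $27/13$ | none |

At $t=0$ the first columns of $\tilde L$ and $\tilde U$ vanish. The first column of $\tilde T_{r,\omega}$ is then $(1-\omega,0,0)^{T}$, so this matrix is reducible for all $r$ and $\omega$.

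**Example 4.2.** Take $t=2$ above. We show that none of (i)–(iii) holds, whatever the parameters $0\le r\le1$ and $0<\omega\le1$.

Here $\rho(B)=1+\sqrt{3/2}>2.2$. Lemma 2.1(a) gives $\min(1,q)\,Bv\le v$, so $1/q\ge\rho(B)$ by Theorem 1.2. The first paragraph of the proof of Theorem 3.1 then gives

$$\rho(T_{r,\omega})>1-\omega+2.2\,\omega>1.$$

The eigenvalues of $\tilde T_{r,\omega}$ are the numbers $1-\omega+\omega\alpha$ for which $\det(\alpha\tilde D-\beta\tilde L-\tilde U)=0$, where $\beta=1-r+r\alpha$. This equation is

$$13\alpha^3+3\alpha\beta+24\beta^2=0.$$

If $|\alpha|\ge1$, then $|\beta|\le|\alpha|$, and so $13|\alpha|\le27$. Consequently

$$\rho(\tilde T_{r,\omega})\le1-\omega+\tfrac{27}{13}\,\omega<\rho(T_{r,\omega}).$$

Thus the diagonal condition cannot be dropped from Theorem 2.1 or Theorem 3.1.

## 5. Conclusion

For $L$-matrices with unit diagonal satisfying (1.2), the SOR and AOR theorems of [4] follow from comparing the weight $w_{ik}w_{kj}$ of two steps with the weight $w_{ij}$ of one. A single argument covers $0\le r\le1$ and $0<\omega\le1$, including the Gauss–Seidel method. Cases (i) and (ii) need no further hypothesis. Case (iii) holds when $PA$ has positive diagonal and can fail otherwise.
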